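# Second-order coding rates for key distillation with public feedback, and their optimality for quantum Markov sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known second-order bounds for distilling a key from a classical–quantum–quantum source pay separately for the fluctuations of the receiver's information and those of the eavesdropper's. We show that public feedback merges the two penalties into one, governed by the variance of the difference of the two information densities. The result holds for compound sources with fixed marginal, a countable alphabet, separable Hilbert spaces, and uniformly square-integrable information densities. When the two variances are bounded away from zero, it strictly improves the $\sqrt n$ term of the one-way bound of Khatri, Kaur, Guha, and Wilde and of its later refinements. We prove a matching converse against two-way protocols with any finite number of rounds in two cases. The first is every finite-dimensional source with $I(X;E|B)=0$, under the joint trace-distance criterion. The second is every such Markov source with a classical receiver and finite variances, where we also determine the tradeoff between reliability and secrecy. All expansions have remainder $o(\sqrt n)$.

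## I. Introduction

Quantum key distribution (QKD) [1] ends with a classical step, in which Alice and Bob turn $n$ correlated symbols into a key that is secret from Eve. The Devetak–Winter formula [2] gives an achievable rate as $n\to\infty$. A second-order analysis asks how much of that rate is lost at order $1/\sqrt n$.

Khatri, Kaur, Guha, and Wilde [3] studied this question for collective attacks. They modeled the attacks by a family $\{\rho^s_{XBE}\}_{s\in\mathcal S}$ with known marginal $\rho_{XB}$. For decoding error $\varepsilon_{\rm I}$ and secrecy error $\varepsilon_{\rm II}$, they obtained the key length

$$\inf_s\Big[nI_s+\sqrt{nV(X;B)}\,\Phi^{-1}(\varepsilon_{\rm I})+\sqrt{nV(X;E)_s}\,\Phi^{-1}(\varepsilon_{\rm II}^2)\Big]+O(\log n).\tag{1}$$

Here $I_s:=I(X;B)-I(X;E)_s$, the $V$'s are mutual information variances, $\Phi$ is the standard normal distribution function, and logarithms are base two. For a known source, Cheng and Gao [4] removed the square:

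$$nI+\sqrt{nV(X;B)}\,\Phi^{-1}(\varepsilon_{\rm I})+\sqrt{nV(X;E)}\,\Phi^{-1}(\varepsilon_{\rm II})+O(\log n).\tag{2}$$

Wilde [5] recently sharpened the logarithmic term of (2) and allowed separable output spaces. The second-order term of privacy amplification alone is known exactly [6, 7]. To our knowledge, a sum of two such Gaussian terms is the best general bound available.

In this paper we replace the two terms by one. In finite dimensions, the relevant variance is

$$V_s=\operatorname{Tr}\Big[\rho^s_{XBE}\big(\log\rho_{XB}-\log\rho_B-\log\rho^s_{XE}+\log\rho^s_E-I_s\big)^2\Big].\tag{3}$$

If Bob may send public feedback, then the key length

$$\inf_s\Big[nI_s+\sqrt{nV_s}\,\Phi^{-1}(\varepsilon)\Big]-o(\sqrt n)\tag{4}$$

is achievable with total trace-distance error $\varepsilon$. When the two errors are constrained separately, the achievable length is

$$\inf_s\Big[nI_s+\sqrt{nV_s}\,\Psi_{c_s}(\varepsilon_{\rm I},\varepsilon_{\rm II})\Big]-o(\sqrt n).\tag{5}$$

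The correlation $c_s$ is determined by Bob's abort rule. For $\varepsilon_{\rm I},\varepsilon_{\rm II}>0$ with $\varepsilon_{\rm I}+\varepsilon_{\rm II}<1$, we define $\Psi_c(\varepsilon_{\rm I},\varepsilon_{\rm II})$ as the solution $z$ of

$$\Pr[N_1\ge\Phi^{-1}(\varepsilon_{\rm I}),\ N_2\le z]=\varepsilon_{\rm II},\tag{6}$$

where $N_1,N_2$ are jointly Gaussian standard normal variables with correlation $c\in[-1,1]$. The left side is jointly continuous, and it increases strictly in $z$ wherever it lies in $(0,1-\varepsilon_{\rm I})$. Thus $\Psi$ is well defined and continuous, and

$$\Phi^{-1}(\varepsilon_{\rm II})\le\Psi_c(\varepsilon_{\rm I},\varepsilon_{\rm II})\le\Phi^{-1}(\varepsilon_{\rm I}+\varepsilon_{\rm II}).\tag{7}$$

Theorem 5 proves (4) and (5) for countable alphabets and separable Hilbert spaces, under a uniform second-moment condition. Proposition 6 shows that, for a suitable abort rule, the coefficient in (5) strictly exceeds that in (2) whenever the two variances in (2) are positive.

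Theorem 7 gives the converse. Formula (4) is optimal for every finite-dimensional source with $I(X;E|B)=0$. Both formulas are optimal for a source with finite variances in which Bob's system is classical and Eve's state depends only on Bob's symbol. These results extend the classical theorem of Hayashi, Tyagi, and Watanabe [8] to a quantum eavesdropper and a quantum receiver, with a weaker remainder. The main new tool is a one-shot converse test (Theorem 3) whose cost does not depend on the number of rounds.

Our results have three limitations. The protocol uses feedback over the authenticated channel, whereas (1) and (2) need only forward communication. Our remainder is $o(\sqrt n)$ rather than $O(\log n)$. Finally, like [3], we assume that parameter estimation has determined $\rho_{XB}$.

Section II applies the results to QKD. Section III proves the one-shot theorems, and Section IV derives the expansions. Section V discusses earlier work, and the appendices prove the technical lemmas.

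## II. Second-order coding rates with feedback in quantum key distribution

### A. Six-state and BB84 protocols

We use the coarse-grained models of [3]. Eve applies a Pauli channel in which bit flip $i$ and phase flip $j$ occur with probability $p_{ij}$. Given Alice's uniform bit $x$, Bob's outcome and Eve's system are in the state obtained by measuring $Y$ in

$$\sum_{i,j\in\{0,1\}}\sqrt{p_{ij}}\,(-1)^{xj}\,|x\oplus i\rangle_Y|i,j\rangle_E .$$

Let $p_i=p_{i0}+p_{i1}$. Applying $\log\rho^x_Y-\log\rho_Y$ to this vector multiplies its $(i,j)$ term by $1+\log p_i$. Applying $\log\rho_E^x-\log\rho_E$ multiplies that term by $\log p_i-\log p_{ij}$. Hence

$$I=1-H(\{p_{ij}\}),\qquad V=\operatorname{Var}(\log p_{ij}).$$

For the six-state protocol with error rate $Q$, this gives

$$V=\tfrac{3Q}{2}\big(1-\tfrac{3Q}{2}\big)\log^2\tfrac{2-3Q}{Q}.$$

For BB84, both marginals of $p_{ij}$ are Bernoulli$(Q)$, and $I_s$ is minimized only by the product distribution. By compactness and continuity, this distribution determines (4) up to $o(\sqrt n)$. Its variance is

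$$V=2Q(1-Q)\log^2\tfrac{1-Q}{Q}.$$

The table lists the coefficient of $\sqrt n$ for $Q=0.05$ and $\varepsilon_{\rm I}=\varepsilon_{\rm II}=10^{-5}$. The last column uses the lower bound in (7).

| Protocol | Formula (1) | Formula (2) | Formula (5) |
|---|---|---|---|
| Six-state | $-9.24$ | $-7.50$ | at least $-5.86$ |
| BB84 | $-9.84$ | $-7.90$ | at least $-5.59$ |

These sources are not Markov chains, and we make no optimality claim for them.

### B. Coherent states over a pure-loss channel

Suppose that the sender chooses $|\alpha_y\rangle$ from a finite constellation, and that the channel is known to be a pure-loss channel of transmissivity $\tau$. The receiver applies a fixed measurement with countably many outcomes $x$, such as digitized heterodyne detection. Eve holds $|\sqrt{1-\tau}\,\alpha_y\rangle$, which depends on $y$ alone.

The variances are finite, because $y$ ranges over a finite set and Eve's states span a finite-dimensional space. Theorem 7(b) therefore applies, with the receiver in the role of Alice. Reverse reconciliation with feedback is second-order optimal among all two-way methods of processing these data.

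## III. Secret key distillation with two-way public communication

### A. One-shot setting

A compound source with fixed marginal is a family

$$\rho^s_{XBE}=\sum_{x\in\mathcal X}p(x)|x\rangle\langle x|\otimes\rho^{x,s}_{BE},\qquad s\in\mathcal S,$$

in which $\rho_B^{x,s}=\rho_B^x$ does not depend on $s$. The alphabet is countable, $p(x)>0$, and the Hilbert spaces are separable. We omit $s$ when it is fixed.

A protocol exchanges finitely many public messages, each from a countable set. Both parties have local randomness, and Bob may apply quantum instruments. Eve receives the transcript $F$, and the outputs $K,\hat K$ lie in a finite set $\mathcal K$. Let $\pi_K$ be the uniform state and $\overline\Phi_{K\hat K}$ a uniform shared key. The *separate criteria* require, for all $s$, that

$$\Pr[K\ne\hat K]\le\varepsilon_{\rm I},\qquad\tfrac12\|\rho^s_{KFE}-\pi_K\otimes\rho^s_{FE}\|_1\le\varepsilon_{\rm II}.\tag{8}$$

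The *joint criterion* requires, for all $s$, that

$$\tfrac12\|\rho^s_{K\hat KFE}-\overline\Phi_{K\hat K}\otimes\rho^s_{FE}\|_1\le\varepsilon.\tag{9}$$

By the triangle inequality, (8) implies (9) with $\varepsilon=\varepsilon_{\rm I}+\varepsilon_{\rm II}$. For $n$ copies of the source, we write $\ell_n(\varepsilon_{\rm I},\varepsilon_{\rm II})$ and $\ell_n(\varepsilon)$ for the suprema of $\log|\mathcal K|$ under (8) and (9).

Ref. [3] asks for an exactly uniform key and for error bounds at every key value. A protocol satisfying (8) acquires these properties, with the same errors, when both parties add a public uniform shift to their keys.

### B. Information densities

Braces denote spectral projectors. For $A\in\{B,E\}$, define

$$Q_k:=\{2^{-k-1}<\rho_A\le2^{-k}\},\qquad\sigma_A:=\sum_{k\ge0}2^{-k}Q_k,\qquad J_A^x:=\log\sum_{k\ge0}2^kQ_k\rho_A^xQ_k ,$$

with $J_A^x=-\infty$ on the kernel of the last sum. Then $\rho_A\le\sigma_A\le2\rho_A$, and $J_A^x$ commutes with $\sigma_A$. It follows directly that

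$$\sum_xp(x)\,2^{J_A^x}\le\mathbb 1,\qquad\operatorname{Tr}[\rho_A^x\{J_A^x<t\}]\le2^{t+1}.\tag{10}$$

Put $J_A=\sum_x|x\rangle\langle x|\otimes J_A^x$. The observables $J_B$ and $J_E$ commute, so they have a joint distribution in $\rho_{XBE}$. Probabilities below refer to such joint distributions. The next lemma is proved in Appendix A.

**Lemma 1.** *For every $x$ and all real $t,\gamma$, there are operators $C,C'$ such that*

$$\{J_A^x<t\}\sqrt{\rho_A^x}=\sqrt{\sigma_A}\,C+C',\qquad\|C\|_\infty^2\le12\cdot2^{t+\gamma},\qquad\|C'\|_2^2\le2^{1-\gamma}.$$

Let $\psi^x$ purify $\rho^x_{BE}$ with a reference $R$, and set $\psi=\sum_x\sqrt{p(x)}\,|x\rangle\otimes\psi^x$. System subscripts on a vector denote its marginals. Define self-adjoint operators, block diagonal in $x$, by

$$Z_B^x:=\log\psi^x_{ER}-\log\rho_B,\qquad Z_E^x:=\log\psi^x_{BR}-\log\rho_E .$$

Logarithms of states are taken to be zero on kernels. The two terms in each definition act on different systems.

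The distribution of $Z_A$ in $\psi$ is that of the Nussbaum–Szkoła log-likelihood ratio [9], with mean $I(X;A)$ and variance $V(X;A)$. A bar denotes subtraction of the mean. We define

$$V:=\|(\bar Z_B-\bar Z_E)\psi\|^2 .$$

In finite dimensions, $Z^x_A\psi^x=(\log\rho_A^x-\log\rho_A)\psi^x$, so this agrees with (3).

### C. Key distillation via rateless position-based coding

**Theorem 2.** *Let $1\le\ell\le m$ be integers, let $\gamma>0$, and put $\Delta=22(m+1)^22^{-\gamma/2}$. Let $\Gamma=\sum_x|x\rangle\langle x|\otimes\Gamma^x_B$ be a projector that commutes with $J_B$. There is a protocol for an $\ell$-bit key, independent of $s$, whose errors satisfy the following for every $s$:*

$$\Pr[K\ne\hat K]\le\Pr[\Gamma=0]+\Delta,$$

$$\tfrac12\|\rho_{KFE}-\pi_K\otimes\rho_{FE}\|_1\le\Pr[\Gamma=1,\ J_B-J_E\le\ell+3\gamma+1]+\Pr[J_B>m]+\Delta .$$

**Proof.** *The protocol.* Alice chooses $U\in\{0,1\}^m$ uniformly. She publishes a list $(X_u)_u$ in which $X_U$ is her symbol and the other entries are independent samples from $p$. Set $\Pi_t^x=\{J_B^x\ge t+\gamma\}$ for $t\ge1$, and $\Pi_0^x=\mathbb 1$.

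The rounds are numbered $t=m,m-1,\dots,0$. In round $t$, the first $m-t$ bits of $U$ are public. Bob runs through the $2^t$ consistent indices $u$ in a fixed order and measures $\Pi_t^{X_u}$ for each. If every answer is negative, he requests the next bit of $U$.

At the first positive answer, he sets $\hat U=u$, measures $\Gamma^{X_u}$, and announces the outcome. Call this round $T$. If the outcome is 1, the keys are the last $\ell$ bits of $U$ and $\hat U$. Otherwise both parties output fresh uniform keys.

*Removing the false tests.* Consider the ideal process that skips all tests with $u\ne U$. Fix $U$ and $X_U=x$. Let $\phi_t$ and $\chi_t$ be the unnormalized vectors in the real and ideal processes just before the true test of round $t$, when all earlier answers were negative. The projectors $\Pi^x_t$ are nested, so $\chi_m=\psi^x$ and $\chi_t=(\mathbb 1-\Pi^x_{t+1})\psi^x$.

Let $N_t$ be the product of the negative-answer projectors of the false tests between the true tests of rounds $t+1$ and $t$. For $t=m$, take those preceding the first true test. Then

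$$\|\phi_t-\chi_t\|\le\|\phi_{t+1}-\chi_{t+1}\|+\|N_t\chi_t-\chi_t\|,$$

with the first term absent for $t=m$.

For projectors $P_i$, Sen's inequality [10] states that $\|\chi-P_k\cdots P_1\chi\|^2\le\sum_i\|(\mathbb 1-P_i)\chi\|^2$. It follows by induction from the orthogonal decomposition $\chi-P\xi=(\mathbb 1-P)\chi+P(\chi-\xi)$.

The false entries are independent of $\chi_t$, and (10) gives $\sum_{x'}p(x')\Pi_t^{x'}\le2^{-t-\gamma}\mathbb 1$ for $t\ge1$. Round $t$ has fewer than $2^t$ false tests. Therefore

$$\mathbb E\|N_t\chi_t-\chi_t\|^2\le2^{1-\gamma},\qquad\mathbb E\|\phi_t-\chi_t\|\le(m+1)2^{(1-\gamma)/2}.$$

The ideal output is supported on $\hat U=U$. The normalized trace distance between the two outputs is thus at most

$$2\sum_t\mathbb E\|\phi_t-\chi_t\|\le3(m+1)^22^{-\gamma/2}.$$

This proves the reliability bound. It also shows that passing to the ideal process changes the secrecy error by at most $6(m+1)^22^{-\gamma/2}$.

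*Secrecy of the ideal process.* The branch $\Gamma=0$ contributes nothing. On the branch $T=t$, $\Gamma=1$, Eve's operator given $x$ is

$$\omega^x=\operatorname{Tr}_B[\Gamma^x(\Pi_t^x-\Pi^x_{t+1})\rho^x_{BE}]\le\rho_E^x,\qquad\Pi^x_{m+1}:=0 .$$

Put $P^x=\{J_E^x<t-\ell-2\gamma\}$. We claim that this branch contributes at most

$$\mathbb E\operatorname{Tr}[\omega^X(\mathbb 1-P^X)]+16\cdot2^{-\gamma/2}.\tag{11}$$

If $t<\ell$, the contribution is at most $\mathbb E\operatorname{Tr}\omega^X$. The claim then follows from $\operatorname{Tr}[\omega^xP^x]\le2^{1-2\gamma}$, which is a consequence of (10).

If $t\ge\ell$, write $u=(v,r,k)$, where $v$ is public, $k$ is the key, and $r$ takes $M=2^{t-\ell}$ values. The list is i.i.d. and independent of $U$. The contribution is therefore

$$\tfrac12\,\mathbb E\Big\|\tau_{vk}-2^{-\ell}\sum_{k'}\tau_{vk'}\Big\|_1,\qquad\tau_{vk}=\frac1M\sum_r\omega^{X_{vrk}} .$$

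Following [6], and omitting $x$, we split

$$\omega=P^\perp\omega P^\perp+P\omega+(P\omega P^\perp)^\dagger .$$

By the triangle inequality, the first summand contributes at most the first term of (11).

Since $\omega\le\rho_E^x$, we can write $\omega=\sqrt{\rho_E^x}\,\Theta$ with $\|\Theta\|_2\le1$. By Lemma 1, each of $P\omega$ and $P\omega P^\perp$ has the form $\sqrt{\sigma_E}\,D+D'$, where $\|D\|_2^2\le12M2^{-\gamma}$ and $\|D'\|_1\le2^{(1-\gamma)/2}$.

Consider an average of $M$ independent copies of such an operator. By Hölder's inequality, $\operatorname{Tr}\sigma_E\le2$, and additivity of Hilbert–Schmidt variances, its expected trace-norm distance from its mean is at most $(\sqrt{24}+\sqrt8)2^{-\gamma/2}<8\cdot2^{-\gamma/2}$. The same bound holds after averaging over $k'$. The last two summands thus contribute at most $16\cdot2^{-\gamma/2}$, which proves (11).

Summing over $t$ gives

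$$\Pr[\Gamma=1,\ J_E\ge T-\ell-2\gamma]+16(m+1)2^{-\gamma/2}.$$

Finally, $T>J_B-\gamma-1$ whenever $J_B\le m$. ∎

### D. A converse test for two-way protocols

We write $\langle O\rangle=\langle\psi,O\psi\rangle$. A vector $\phi=\sum_x\sqrt{p(x)}\,|x\rangle\otimes\phi^x$ is *dominated by* a positive trace-class operator $\omega_{BE}$ if $\phi^x_{BE}\le\omega_{BE}$ for every $x$.

**Theorem 3.** *Fix a source, a protocol, $\eta>0$, and an integer $N\ge1$. Let $H$ be the effect on $XB$ of the event $K=\hat K$. There is an operator $\Omega$ on $XBE$, with $0\le\Omega\le H$, that has the following properties.*

1. *Criterion (8) implies $\langle\Omega\rangle\ge\langle H\rangle-\varepsilon_{\rm II}-\eta$. Criterion (9) implies $\langle\Omega\rangle\ge1-\varepsilon-\eta$.*
2. *If $\phi$ is dominated by $\omega$ and $u\le N$, then*
$$\|\{J_E\ge u\}\,\Omega\phi\|^2\le\frac{4(2N+1)}{\eta|\mathcal K|}\,2^{-u}\operatorname{Tr}\omega .$$

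*If $B$ is a classical register $Y$, then $H$ and $\Omega$ can be taken block diagonal in $(x,y)$.*

**Proof.** Suppose that Alice has input $x$ and is fed Bob's messages from a transcript $f$. Let $a_{fk}(x)$ be the probability that she sends her messages in $f$ and outputs $k$. Let $b_{fk}\ge0$ be the corresponding effect on $B$ for Bob. The outcome $(f,k,k')$ has effect $a_{fk}(x)b_{fk'}$, so

$$\sum_{f,k,k'}a_{fk}(x)\,b_{fk'}=\mathbb 1_B,\qquad H^x=\sum_{f,k}a_{fk}(x)\,b_{fk}.\tag{12}$$

If $B$ is classical, replace each $b_{fk}$ by its diagonal part.

Let $\Lambda^x=2^{\max(-N,\min(N,J_E^x))}$. By (10), $\sum_xp(x)\Lambda^x\le2\cdot\mathbb 1$. Also $\{J_E^x\ge u\}\le2^{-u}\Lambda^x$ for $u\le N$. Define

$$A_{fk}=\sum_xp(x)\,a_{fk}(x)\Lambda^x,\qquad A_f=\sum_kA_{fk}.$$

Transcripts with $A_f=0$ never occur, and we discard them.

The spectrum of $A_f$ lies in an interval of the form $[2^{-N}\alpha,2^N\alpha]$ with $\alpha>0$. Hence at most $2N+1$ of the projectors $P_{fj}=\{2^{j-1}<A_f\le2^j\}$ are nonzero. Set

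$$D_{fk}=\sum_j2^{-j}P_{fj}A_{fk}P_{fj},\qquad S_{fk}=\Big\{D_{fk}\le\frac1{\eta|\mathcal K|}\Big\}.$$

Since $\sum_kD_{fk}\le\mathbb 1$, we have

$$\sum_k(\mathbb 1-S_{fk})\le\eta|\mathcal K|\,\mathbb 1.\tag{13}$$

The operator $\tilde A_f=\sum_j2^jP_{fj}\le2A_f$ commutes with $D_{fk}$. The pinching inequality [11] gives $A_{fk}\le(2N+1)\sum_jP_{fj}A_{fk}P_{fj}=(2N+1)\tilde A_fD_{fk}$. It follows that

$$S_{fk}A_{fk}S_{fk}\le\frac{2(2N+1)}{\eta|\mathcal K|}A_f.\tag{14}$$

Now define $\Omega^x=\sum_{f,k}a_{fk}(x)\,b_{fk}\otimes S_{fk}$. Then $\langle\Omega\rangle$ is the probability that $K=\hat K$ and Eve's system passes the test $S_{FK}$. By (13), any state $\pi_K\otimes\tau_{FE}$ fails this test with probability at most $\eta$. This proves property 1.

For property 2, let $\chi$ be a unit vector in the range of $\{J_E\ge u\}$. Apply the Cauchy–Schwarz inequality to the sum over $x,f,k$, and then use domination and (14):

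$$\begin{aligned}|\langle\chi,\Omega\phi\rangle|^2&\le\langle\chi,H\chi\rangle\sum_{x,f,k}p(x)a_{fk}(x)\operatorname{Tr}\big[\phi^x_{BE}\,(b_{fk}\otimes S_{fk}\{J_E^x\ge u\}S_{fk})\big]\\&\le2^{-u}\sum_{f,k}\operatorname{Tr}\big[\omega\,(b_{fk}\otimes S_{fk}A_{fk}S_{fk})\big]\\&\le\frac{2(2N+1)}{\eta|\mathcal K|}\,2^{-u}\operatorname{Tr}\Big[\omega\sum_{f,k}b_{fk}\otimes A_f\Big].\end{aligned}$$

By (12), the last sum equals $\mathbb 1_B\otimes\sum_xp(x)\Lambda^x$, which is at most $2\cdot\mathbb 1$. ∎

## IV. Second-order asymptotics of secret key distillation

Throughout this section we make the following assumption.

**(M)** The random variables $Z_B^2$ and $(Z^s_E)^2$, $s\in\mathcal S$, are uniformly integrable.

For one source, (M) says that the mutual informations and their variances are finite. For a family, uniformly bounded third absolute moments suffice.

Let $w=\sum_x|x\rangle\langle x|\otimes w^x_B$ be an observable with finite variance. We require that the spectral projectors of $w^x$ commute with both $\rho^x_B$ and $\rho_B$. For example, $w$ may be a function of $x$, or a function of $(x,y)$ if Bob is classical.

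From now on, $J_A$ is built from the $n$-copy source. We put

$$\hat J_A=\frac{J_A-nI(X;A)}{\sqrt n},\qquad\hat W=\frac1{\sqrt n}\sum_{i=1}^n\bar w_i .$$

The observables $\hat J_B$, $\hat W$, and $\hat J_E$ commute. Appendix B proves the following lemma.

**Lemma 4.** *Let the source at blocklength $n$ be indexed by an arbitrary $s_n\in\mathcal S$.*

1. *For each real $\theta$, $\ \|e^{i\theta\hat J_A}\psi^{\otimes n}-(e^{i\theta\bar Z_A/\sqrt n}\psi)^{\otimes n}\|\to0$.*
2. *If $O,O'$ are self-adjoint, with mean zero and uniformly integrable squares in $\psi$, then*
$$\langle e^{iO'/\sqrt n}\psi,e^{iO/\sqrt n}\psi\rangle^n=\exp\big(\langle O'\psi,O\psi\rangle-\tfrac12\|O\psi\|^2-\tfrac12\|O'\psi\|^2\big)+o(1).$$
3. *The Gram matrix of $\bar Z_B\psi,\ \bar w\psi,\ \bar Z_E\psi$ is real. Along any subsequence on which it converges, $(\hat J_B,\hat W,\hat J_E)$ converges in law to a centered Gaussian vector $(G_B,G_W,G_E)$ whose covariance is the limiting matrix.*

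### A. Achievable rates

An *abort statistic* is an observable $\beta Z_B+w$, with $\beta$ real, whose variance $v$ is positive. This variance depends only on $\rho_{XB}$. We define

$$c_s=\frac{\langle(\beta\bar Z_B+\bar w)\psi,\ (\bar Z_B-\bar Z^s_E)\psi\rangle}{\sqrt{vV_s}},$$

with $c_s=0$ if $V_s=0$. An abort statistic is always available: Bob can append a private fair bit to $B$ and use its value, which gives $c_s=0$.

**Theorem 5.** *Consider a compound source with fixed marginal that satisfies (M). Let $\varepsilon_{\rm I},\varepsilon_{\rm II}>0$ with $\varepsilon_{\rm I}+\varepsilon_{\rm II}<1$, and let $\varepsilon\in(0,1)$. For every abort statistic,*

$$\ell_n(\varepsilon_{\rm I},\varepsilon_{\rm II})\ge\inf_s\big[nI_s+\sqrt{nV_s}\,\Psi_{c_s}(\varepsilon_{\rm I},\varepsilon_{\rm II})\big]-o(\sqrt n).$$

*Furthermore,*

$$\ell_n(\varepsilon)\ge\inf_s\big[nI_s+\sqrt{nV_s}\,\Phi^{-1}(\varepsilon)\big]-o(\sqrt n).$$

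**Proof.** Fix $\delta>0$ and positive numbers $\varepsilon'_{\rm I}<\varepsilon_{\rm I}$ and $\varepsilon'_{\rm II}<\varepsilon_{\rm II}$. Apply Theorem 2 with $m=\lceil n(I(X;B)+1)\rceil$, $\gamma=6\log n$, and

$$\Gamma=\{\beta\hat J_B+\hat W\ge\sqrt v\,\Phi^{-1}(\varepsilon'_{\rm I})\},\qquad\ell=\Big\lfloor\inf_s\big[nI_s+\sqrt{nV_s}\,\Psi_{c_s}(\varepsilon'_{\rm I},\varepsilon'_{\rm II})\big]-\delta\sqrt n\Big\rfloor .$$

If $\ell<1$, the empty key suffices. We have $\Delta\to0$, and Lemma 4 gives $\Pr[J_B>m]\to0$ and $\Pr[\Gamma=0]\to\varepsilon'_{\rm I}$. The reliability condition therefore holds for large $n$.

Suppose that secrecy fails for sources $s_n$ at infinitely many $n$. Pass to a subsequence on which the Gram matrices, $V_{s_n}$, and $c_{s_n}$ converge, and call the last two limits $V$ and $c$. By Lemma 4 and the portmanteau theorem, the upper limit of the secrecy error is at most

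$$\Pr\big[N_1\ge\Phi^{-1}(\varepsilon'_{\rm I}),\ \sqrt V N_2\le\sqrt V\,\Psi_c(\varepsilon'_{\rm I},\varepsilon'_{\rm II})-\delta/2\big]\le\varepsilon'_{\rm II}.$$

This is a contradiction.

The $V_s$ are bounded, and $\Psi$ is uniformly continuous on compact sets. We may thus let $\delta\to0$, $\varepsilon'_{\rm I}\to\varepsilon_{\rm I}$, and $\varepsilon'_{\rm II}\to\varepsilon_{\rm II}$, which proves the first bound. For the second, take $\varepsilon_{\rm II}=\varepsilon-\varepsilon_{\rm I}$, use (7), and let $\varepsilon_{\rm I}\to0$. ∎

**Proposition 6.** *Suppose that $V(X;B),V(X;E)>0$, and use $Z_B$ as the abort statistic. For all $\varepsilon_{\rm I},\varepsilon_{\rm II}>0$ with $\varepsilon_{\rm I}+\varepsilon_{\rm II}<1$,*

$$\sqrt V\,\Psi_c(\varepsilon_{\rm I},\varepsilon_{\rm II})>\sqrt{V(X;B)}\,\Phi^{-1}(\varepsilon_{\rm I})+\sqrt{V(X;E)}\,\Phi^{-1}(\varepsilon_{\rm II}).$$

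**Proof.** Write the right side as $a+b$. If $V=0$, the two variances are equal, and $a+b<0$ because $\varepsilon_{\rm I}+\varepsilon_{\rm II}<1$.

Otherwise, by (6), it suffices to show that the event $\{G_B\ge a,\ G_B-G_E\le a+b\}$ has probability less than $\varepsilon_{\rm II}$. It is contained in $\{-G_E\le b\}$, which has probability $\varepsilon_{\rm II}$. We show that the difference of these events has positive probability.

If the correlation of $G_B$ and $G_E$ is less than one, then $\{G_B<a,\ -G_E\le b\}$ has positive probability. If the correlation equals one, then at $-G_E=b$ we have $G_B=\sqrt{V(X;B)}\,\Phi^{-1}(1-\varepsilon_{\rm II})>a$. Hence $G_B-G_E>a+b$ whenever $-G_E$ is slightly below $b$. ∎

The gap is a continuous function of the covariance matrix. It is therefore uniform over any family that satisfies (M) and whose two variances are bounded away from zero.

The same proof applies to the version of (2) with conditional entropy variances, when these are finite and positive. For that version, add $\log p(x)$ to both $Z_B$ and $Z_E$.

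### B. Optimal rates for Markov sources

**Theorem 7.** *Consider a single source, and let $I=I(X;B)-I(X;E)$.*

*(a) Suppose that $\mathcal X$ is finite, $B$ and $E$ are finite dimensional, and $I(X;E|B)=0$. Then for every $\varepsilon\in(0,1)$,*

$$\ell_n(\varepsilon)=nI+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+o(\sqrt n).\tag{15}$$

*(b) Suppose that $\rho_{XYE}=\sum_{x,y}p(x,y)|x,y\rangle\langle x,y|\otimes\rho_E^y$, with countable alphabets and separable $E$, and that (M) holds. Then (15) holds. Moreover, let $P_{xy}=|x,y\rangle\langle x,y|$ and define*

$$g(x,y)=\frac{\langle P_{xy}\psi,Z_E\psi\rangle}{p(x,y)},\qquad w(x,y)=\log\frac{p(x,y)}{p(x)p(y)}-g(x,y).$$

*Put $c=\sqrt{\operatorname{Var}(w)/V}$, with $c=0$ if $V=0$. For all $\varepsilon_{\rm I},\varepsilon_{\rm II}>0$ with $\varepsilon_{\rm I}+\varepsilon_{\rm II}<1$,*

$$\ell_n(\varepsilon_{\rm I},\varepsilon_{\rm II})=nI+\sqrt{nV}\,\Psi_c(\varepsilon_{\rm I},\varepsilon_{\rm II})+o(\sqrt n).\tag{16}$$

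In finite dimensions, $g(x,y)=\operatorname{Tr}[\rho_E^y(\log\rho_E^x-\log\rho_E)]$.

**Proof.** *Achievability.* Theorem 5 gives the lower bound in (15).

In case (b), $g$ is real by Lemma 4(3), applied to the observable $P_{xy}$. The vector $g\psi$ is the orthogonal projection of $Z_E\psi$ onto the closed span $\mathcal C$ of the vectors $P_{xy}\psi$. Also $Z_B\psi=(w+g)\psi$. With $v=\operatorname{Var}(w)$, it follows that

$$V=v+\|(Z_E-g)\psi\|^2,\qquad\langle\bar w\psi,(\bar Z_B-\bar Z_E)\psi\rangle=v .$$

The lower bound in (16) is Theorem 5 with the abort statistic $w$, or with a private bit if $v=0$.

*Setup for the converses.* Suppose that one of the upper bounds fails. Then there are protocols meeting the relevant criterion with $\log|\mathcal K|\ge nI+r\sqrt n$ for infinitely many $n$, where $r$ exceeds the claimed coefficient. Apply Theorem 3 with $N=n^2$ and $\eta=1/n$. For $u\le n^2$ and $\phi$ dominated by $\omega$,

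$$\|\{J_E\ge u\}\Omega\phi\|^2\le12n^3\,2^{-u-nI-r\sqrt n}\operatorname{Tr}\omega.\tag{17}$$

Expectations are now taken in $\psi^{\otimes n}$.

*Converse in case (b).* Choose $r'$ strictly between the claimed coefficient and $r$, and put $\lambda=nI+r'\sqrt n$. Let $\imath=\log[p(y^n|x^n)/p(y^n)]$ and $P_t=\{t-1<\imath\le t\}$. Define the projector

$$\Pi=\sum_{t\in\mathbb Z:\ |t-\lambda|\le n^2}P_t\,\{J_E\ge t-\lambda\}.$$

Because Eve's state depends only on $y^n$, the vector $P_t\psi^{\otimes n}$ is dominated by $2^t\rho_{YE}^{\otimes n}$. Since $\Omega$ commutes with $P_t$, (17) gives

$$\|\Pi\Omega\psi^{\otimes n}\|^2\le12n^3(2n^2+1)\,2^{-(r-r')\sqrt n}\to0 .$$

The operator $H$ commutes with $\Pi$, and $\Omega\le H$. By the Cauchy–Schwarz inequality,

$$\langle\Omega\rangle\le|\langle\Pi^\perp\Omega\rangle|+o(1)\le\sqrt{\langle H\Pi^\perp\rangle\langle\Omega\rangle}+o(1).$$

Hence $\langle\Omega\rangle\le\langle H\Pi^\perp\rangle+o(1)$.

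Up to an event of vanishing probability, $\Pi$ contains the event $\imath-J_E\le\lambda-1$. Under (9), Theorem 3(1) and Lemma 4 now give $\varepsilon\ge\Pr[G_B-G_E<r']>\varepsilon$, a contradiction. Under (8), Theorem 3(1) gives

$$\varepsilon_{\rm II}\ge\Pr[K=\hat K,\ \imath-J_E\le\lambda-1]-o(1).\tag{18}$$

To evaluate (18), write

$$\frac{\imath-J_E-nI}{\sqrt n}=\hat W+\hat N,\qquad\hat N=\frac1{\sqrt n}\Big(\sum_ig(x_i,y_i)-J_E\Big).$$

Appendix C shows that, for each real $\theta$,

$$\mathbb E[e^{i\theta\hat N}\mid X^n,Y^n]\to e^{-\theta^2(V-v)/2}\quad\text{in }L^2 .\tag{19}$$

The event $K=\hat K$ is conditionally independent of $J_E$ given $(X^n,Y^n)$. Along a subsequence, the triple $(1_{K=\hat K},\hat W,\hat N)$ therefore converges in law to $(\xi,G_W,G')$, where $G'$ is centered Gaussian with variance $V-v$ and is independent of $(\xi,G_W)$. Also $\Pr[\xi=1]\ge1-\varepsilon_{\rm I}$.

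By (18), $\varepsilon_{\rm II}\ge\Pr[\xi=1,\ G_W+G'<r']$. The function $z\mapsto\Pr[z+G'<r']$ is nonincreasing. The right side is thus smallest when $\xi=1$ exactly on the upper $1-\varepsilon_{\rm I}$ fraction of the distribution of $G_W$. Hence

$$\varepsilon_{\rm II}\ge\Pr[N_1\ge\Phi^{-1}(\varepsilon_{\rm I}),\ \sqrt VN_2<r'],$$

where $N_1,N_2$ have correlation $c$. This also holds for $v=0$, when the choice of $\xi$ is irrelevant. Since $r'>\sqrt V\,\Psi_c$, the right side exceeds $\varepsilon_{\rm II}$, a contradiction.

*Converse in case (a).* The structure theorem of Hayden, Jozsa, Petz, and Winter [12] states the following. If $I(X;E|B)=0$, then after an isometry on $B$ we can write $B=YB'B''$ and

$$\rho_{XBE}=\sum_yq(y)\,|y\rangle\langle y|_Y\otimes\rho^y_{XB'}\otimes\rho^y_{B''E}.$$

Put $B_0=YB'$. The operators $\log\rho_B^x-\log\rho_B$ and $\log\rho^x_{B_0}-\log\rho_{B_0}$ agree on $\psi^x$. The source $\rho_{XB_0E}$ thus has the same informations and variances. By Lemma 4, $(\hat J_{B_0},\hat J_E)$ converges in law to $(G_B,G_E)$.

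We have $\Pr[G_B-G_E<r]>\varepsilon$. Choose $\delta>0$ and finitely many disjoint intervals $\mathcal I_j=[u_j,u_j+\delta)$, with nonzero endpoints, such that

$$\sum_j\Pr[G_B<u_j+r-\delta,\ G_E\in\mathcal I_j]>\varepsilon .$$

This is possible because, for a full grid of intervals, these events cover $\{G_B-G_E<r-2\delta\}$. Define

$$P_j=\{\hat J_{B_0}<u_j+r-\delta\},\qquad\chi_j=P_j\{\hat J_E\in\mathcal I_j\}\psi^{\otimes n}.$$

It suffices to prove that $\langle\chi_j,\Omega\chi_j\rangle\to0$ for each $j$. Indeed, we then have

$$\|\Omega^{1/2}\psi^{\otimes n}\|\le\Big\|\psi^{\otimes n}-\sum_j\chi_j\Big\|+o(1).$$

This gives $\limsup\langle\Omega\rangle<1-\varepsilon$, contrary to Theorem 3(1). We fix $j$ and $\zeta>0$, and approximate $\chi_j$ by a dominated vector in three steps.

*Step 1: Eve's projector.* Let $L^x=\log\rho_E^x-\log\rho_E-I(X;E)$, and let $\hat L=n^{-1/2}\sum_iL_i$. Since $L\psi=\bar Z_E\psi$, Lemma 4(1) and (2) give

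$$\|(h(\hat J_E)-h(\hat L))\psi^{\otimes n}\|\to0$$

for every finite linear combination $h$ of exponentials $e^{i\theta z}$.

Such functions are dense in $L^2$ of the law of $G_E$, and so are polynomials. In that norm, choose $h$ within $\zeta$ of the indicator of $\mathcal I_j$, and choose a polynomial $\mathsf p$ within $\zeta$ of $h$. Both $\hat J_E$ and $\hat L$ converge in law to $G_E$. Each moment of $\hat L$ is bounded in $n$, because its summands are bounded, centered, and i.i.d. Consequently

$$\limsup\|\{\hat J_E\in\mathcal I_j\}\psi^{\otimes n}-\mathsf p(\hat L)\psi^{\otimes n}\|\le2\zeta.\tag{20}$$

*Step 2: Bob's projector.* Let $t=nI(X;B)+(u_j+r-\delta)\sqrt n$ and $\gamma=n^{1/4}$. We may obtain $\psi^{x^n}$ from the canonical purification of $\rho^{x^n}_{B_0^n}$ by an isometry, independent of $x^n$, that reads $Y^n$ and prepares a purification of $\bigotimes_i\rho^{y_i}_{B''E}$. The projector $P_j$ is block diagonal in $Y^n$, so it passes through this isometry.

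Apply Lemma 1 to $B_0^n$, read the operator identity as an identity of vectors, and apply the isometry. We obtain

$$P_j\psi^{\otimes n}=\phi+\phi',\qquad\|\phi'\|^2\le2^{1-\gamma},$$

where $\phi$ is dominated by an operator $\omega_0$ with $\operatorname{Tr}\omega_0\le24\cdot2^{t+\gamma}$.

*Step 3: combining the two.* Expand $\mathsf p(\hat L)$ into monomials, indexed by their positions and by the letters at those positions. This gives a list $O_1,\dots,O_M$ of operators on $E^n$, with $M=n^{O(1)}$ and $\|O_l\|=O(1)$. Each $x^n$-block of $\mathsf p(\hat L)$ is the sum of a sublist.

By the Cauchy–Schwarz inequality, $\mathsf p(\hat L)\phi$ is dominated by $M\sum_lO_l\omega_0O_l^\dagger$, whose trace is at most $n^{O(1)}2^{t+\gamma}$. Also $\|\mathsf p(\hat L)\phi'\|\to0$. Since $P_j$ commutes with $\hat L$, (20) yields

$$\limsup\|\chi_j-\mathsf p(\hat L)\phi\|\le2\zeta .$$

The vector $\chi_j$ lies in the range of $\{J_E\ge u\}$ for $u=nI(X;E)+u_j\sqrt n$. By (17),

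$$|\langle\chi_j,\Omega\,\mathsf p(\hat L)\phi\rangle|^2\le n^{O(1)}\,2^{\gamma-\delta\sqrt n}\to0 .$$

Thus $\limsup\langle\chi_j,\Omega\chi_j\rangle\le2\zeta$. Since $\zeta$ was arbitrary, the proof is complete. ∎

An upper bound for one member of a family also holds for the family. Hence (4) is optimal for every finite family, with fixed marginal, of sources covered by Theorem 7.

## V. Discussion of interactive key agreement

Key agreement from classical sources goes back to Maurer [13] and to Ahlswede and Csiszár [14]. Hayashi, Tyagi, and Watanabe [8] found the second-order term for classical Markov sources, with remainder $O(\log n)$. Theirs is the closest earlier work, and the idea of releasing information until Bob acknowledges decoding comes from it.

We apply that idea to the position-based list of [3], which builds on [15]. The comparison between pinched and Nussbaum–Szkoła likelihood ratios follows ideas of Tomamichel and Hayashi [16]. Lemma 4(2) is the standard computation behind quantum central limit theorems [17]. For Pauli channels, the variance $\operatorname{Var}(\log p_{ij})$ already appears in second-order bounds for quantum communication under a fidelity criterion [18].

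The converse in [8] tests the source against the conditionally independent distribution $P_ZP_{X|Z}P_{Y|Z}$, following Tyagi and Watanabe [19]. A quantum source need not have a conditionally independent state with the same two marginals. Theorem 3 needs no such state, because it builds its test from Alice's side of the protocol. The use of low-degree polynomials in case (a) is related in spirit to quantum blowing-up arguments, such as those of [20].

Equation (16) also has a classical consequence. In [8], secrecy is imposed on an auxiliary key that neither party need hold, and the optimal length depends only on $\varepsilon_{\rm I}+\varepsilon_{\rm II}$. Section II of [8] leaves open whether an $(\varepsilon_{\rm I},\varepsilon_{\rm II})$ key can always be converted to an $(\varepsilon_{\rm I}+\varepsilon_{\rm II},0)$ key of the same length when one party's actual output must be secret.

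The answer is no. Theorem 3(1), and hence our converse, holds whichever output is required to be secret. If $\operatorname{Var}(w)<V$, then $c<1$, and $\Psi_c\to-\infty$ as the secrecy parameter tends to zero. This is the case, for example, for a uniform bit sent through two binary symmetric channels in cascade, with crossover probabilities in $(0,1/2)$.

## VI. Conclusion

With public feedback, the second-order loss in key distillation can be reduced to a single term, governed by the difference between Bob's and Eve's information densities. This improves the bounds of [3–5] under the conditions of Proposition 6, and it is optimal for the Markov sources of Theorem 7.

Several questions remain open. We do not know whether the remainder can be reduced to $O(\log n)$, or what replaces (16) when Bob is quantum. Our protocol also publishes an exponentially long list, and a practical version would need structured rateless codes.

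## Appendix A: Pinched information density on a separable Hilbert space

Fix $x$, write $\rho=\rho_A^x=\sum_a\lambda_a|e_a\rangle\langle e_a|$ with $\lambda_a>0$, and abbreviate $J=J_A^x$. Each $Q_k$ has finite rank. Choose an orthonormal basis $\{f_b\}$ of the support of $\rho_A$ such that $f_b$ lies in the range of $Q_{k(b)}$ and is an eigenvector of $Q_{k(b)}\rho Q_{k(b)}$. Call its eigenvalue $r_b$.

Let $\tilde Z$ be defined like $Z_A^x$, with $\sigma_A$ in place of $\rho_A$. It commutes with $J$. It also commutes with $Z_A^x$, and $\|\tilde Z-Z_A^x\|\le1$. The joint law of $J$ and $\tilde Z$ in $\psi^x$ is given by

$$\Pr[a,b]=\lambda_a|\langle f_b|e_a\rangle|^2,\qquad J=\log r_b+k(b),\qquad\tilde Z=\log\lambda_a+k(b).$$

We claim that, for every real $z$,

$$\mathbb E\,2^{J-\tilde Z}\le1,\qquad\mathbb E\big[2^{\tilde Z-J};\ z\le\tilde Z<z+1\big]\le1.\tag{21}$$

The first expectation equals $\sum_{a,b}r_b|\langle f_b|e_a\rangle|^2$, which is at most one.

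For the second, fix $a$. At most one $k$ satisfies $z\le\log\lambda_a+k<z+1$. The inequality $\lambda_aQ_k|e_a\rangle\langle e_a|Q_k\le Q_k\rho Q_k$ implies

$$\sum_{b:\,k(b)=k,\ r_b>0}\frac{\lambda_a|\langle f_b|e_a\rangle|^2}{r_b}\le1 .$$

Multiplying by $\lambda_a$ and summing over $a$ proves the claim.

**Proof of Lemma 1.** Put $z=t+\gamma$ and $\Theta=\sum_kQ_k\sqrt\rho\,\{\rho<2^{z-k}\}$. Let $C'=\{J<t\}(\sqrt\rho-\Theta)$. By (21),

$$\|C'\|_2^2=\Pr[J<t,\ \tilde Z\ge t+\gamma]\le\sum_{j\ge0}2^{-\gamma-j}=2^{1-\gamma}.$$

Next, $\Theta=\sqrt{\sigma_A}\sum_{j\ge0}C_j$, where

$$C_j=\sum_k2^{k/2}\,Q_k\sqrt\rho\,\{2^{z-k-j-1}\le\rho<2^{z-k-j}\}.$$

For fixed $j$, the summands have mutually orthogonal ranges and mutually orthogonal supports. Thus $\|C_j\|_\infty\le2^{(z-j)/2}$.

Since $J$ commutes with $\sigma_A$, we may take $C=\{J<t\}\sum_jC_j$. Its squared norm is at most $(2+\sqrt2)^22^z\le12\cdot2^z$. ∎

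## Appendix B: Joint central limit theorem

**Proof of Lemma 4.** (1) Apply (21) to the $n$-copy source, and cover $[-n^2,n^2)$ by unit intervals. This gives

$$\Pr[|J_A-\tilde Z|>n^{1/4}]\le(1+2n^2)\,2^{-n^{1/4}}+\Pr[|\tilde Z|\ge n^2].$$

The right side tends to zero uniformly in $s$, because $\mathbb E|\tilde Z|=O(n)$ by (M).

Since $J_A$ and $\tilde Z$ commute, we can replace $e^{i\theta J_A/\sqrt n}\psi^{\otimes n}$ by $e^{i\theta\tilde Z/\sqrt n}\psi^{\otimes n}$ with norm error $o(1)$. Replacing $\tilde Z$ by the $n$-copy operator $Z_A$ costs at most $|\theta|/\sqrt n$. On the relevant supports, that operator is the sum of the single-copy operators.

(2) The spectral theorem and uniform integrability give, uniformly as $\epsilon\to0$,

$$(e^{i\epsilon O}-\mathbb 1)\psi=i\epsilon O\psi+o(\epsilon),\qquad\langle\psi,(e^{i\epsilon O}-\mathbb 1)\psi\rangle=-\tfrac{\epsilon^2}2\|O\psi\|^2+o(\epsilon^2).$$

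The same holds for $O'$. Therefore

$$\langle e^{i\epsilon O'}\psi,e^{i\epsilon O}\psi\rangle=1+\epsilon^2\big(\langle O'\psi,O\psi\rangle-\tfrac12\|O\psi\|^2-\tfrac12\|O'\psi\|^2\big)+o(\epsilon^2).$$

Set $\epsilon=n^{-1/2}$ and take the $n$th power.

(3) The joint characteristic function is

$$\mathbb E\,e^{i(\alpha\hat J_B+\mu\hat W-\theta\hat J_E)}=\langle e^{i\theta\hat J_E}\psi^{\otimes n},\ e^{i\mu\hat W}e^{i\alpha\hat J_B}\psi^{\otimes n}\rangle .$$

The operators $w$ and $Z_B$ commute. By (1), this expression equals the one in (2), up to $o(1)$, with $O=\alpha\bar Z_B+\mu\bar w$ and $O'=\theta\bar Z_E$.

First fix $s$. The limit is even in $(\alpha,\mu,\theta)$. As a limit of characteristic functions, it is also conjugated by a change of sign, so it is real. Since this holds for every scaling of the arguments, $\langle O'\psi,O\psi\rangle$ is real. The remaining entry $\langle\bar w\psi,\bar Z_B\psi\rangle$ is real by commutativity.

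For general $s_n$, convergence in law now follows from Lévy's continuity theorem. ∎

## Appendix C: Conditional central limit theorem

We prove (19). Identify $\mathcal C^{\otimes n}$ with the square-integrable functions of $(X^n,Y^n)$. The conditional expectation in (19) is then the projection of $e^{i\theta\hat N}\psi^{\otimes n}$ onto $\mathcal C^{\otimes n}$.

By Lemma 4(1), $e^{i\theta\hat N}\psi^{\otimes n}=\varphi_n^{\otimes n}+o(1)$, where

$$\varphi_n=e^{i\theta\bar g/\sqrt n}e^{-i\theta\bar Z_E/\sqrt n}\psi=\psi+\frac{i\theta}{\sqrt n}(g-Z_E)\psi+o(n^{-1/2}).$$

The first-order term is orthogonal to $\mathcal C$. The projection of $\varphi_n$ onto $\mathcal C$ therefore has the form $\kappa_n\psi+\upsilon_n$, with $\upsilon_n\perp\psi$ and $\|\upsilon_n\|=o(n^{-1/2})$.

Lemma 4(2) gives $\kappa_n^n\to e^{-\theta^2(V-v)/2}$. Finally, $|\kappa_n|^2+\|\upsilon_n\|^2\le1$, so

$$\|(\kappa_n\psi+\upsilon_n)^{\otimes n}-\kappa_n^n\psi^{\otimes n}\|^2=(|\kappa_n|^2+\|\upsilon_n\|^2)^n-|\kappa_n|^{2n}\le n\|\upsilon_n\|^2\to0 .$$

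This proves (19). ∎
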